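\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}
\newtheorem{myprop}{Proposition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}
\newcommand{\lc}{\mathsf c}
\newcommand{\ld}{\mathsf d}
\title{The inverse Zipf problem for homogeneous Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a finite absorbing Markov chain and call its trajectories words. Let $Q(q)$ be the number of words whose probability is at least $q$. Typically $Q(q)$ has the order $q^{-\beta}$, which is the Zipf law. We ask what the behavior of $Q$ as $q\to0$ tells us about the chain.

For almost every chain with $n\ge2$ nonrecurrent states, the answer changes abruptly at the relative precision $(\ln 1/q)^{-n(n-1)/2}$. With any smaller power of the logarithm, $Q$ reveals only two constants. With an error that is $o$ of this quantity, $Q$ determines the chain, among all chains with at most $n$ nonrecurrent states, up to renumbering and time reversal.

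We also treat all chains that obey an exact power law, typical or not. Here a finite logarithmic precision, depending only on the number of states, determines the components responsible for the power law up to a word-for-word translation: finite covers of these components can be cut into words with identical lists of probabilities. Conversely, any two components related by such a translation occur, up to diagonal similarity, in two chains with the same function $Q$.
\end{abstract}

\section{Introduction.}

Random typing produces the Zipf law. This observation of Mandelbrot and Miller \cite{mand,miller} started a long discussion on whether the ordered list of word frequencies carries any information about the mechanism that generates the words. For independent letters the power law was proved in \cite{CM}. For letters forming a Markov chain, Bochkarev and Lerner \cite{BL} found when the law is an exact power and when it is not, and expressed its exponent through the transition matrix. See \cite{EFP,BL2} for parallel and sharper results.

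These papers solve the direct problem: they pass from the chain to the list. The discussion, however, concerns the opposite passage. The leading term of the asymptotics consists of two numbers and cannot say much. So one wants to know how precisely the tail of the list must be given, and what is then learned. We answer both questions for almost every chain, with a sharp threshold. For all chains with an exact power law we describe what the list determines about their critical components. We know of no earlier solution of either problem.

The closest inverse results concern other data: the spectrum of a metric graph with rationally independent lengths \cite{GS}, and the free energy or periodic orbits of a potential \cite{PW}. From there we take the use of rational independence. Our error estimate follows the Diophantine analysis of poles carried out for independent letters in \cite{FRV}.

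Translations between Markov sources are studied in ergodic theory, where they must also preserve length. Their invariants are Tuncel's beta function and certain groups of cycle weights \cite{tuncel,PS,schmidt}. The completeness of these invariants is the subject of a well-known conjecture \cite[Section 9]{boyle}; see \cite{MT,gomez} for work on it. Our Proposition~\ref{core} is a coding statement of this kind, and here it serves as a tool. Comparing first-return loops through the excess of periodic orbits, while protecting a synchronizing word, is an idea of Boyle, Buzzi and G\'omez \cite{BBG}, who treat graphs without weights.

\section{The exact statement of main results.}

Let a chain have the absorbing state $0$ and nonrecurrent states $1,\dots,n$, all reachable from the initial distribution $a=(a_1,\dots,a_n)$. Put $P=(p_{ij})_{i,j=1}^n$ and $b_i=p_{i0}$. A {\it word} is a sequence $(i_1,\dots,i_m)$, $m\ge1$, with positive probability
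$$a_{i_1}p_{i_1i_2}\cdots p_{i_{m-1}i_m}b_{i_m}.$$
Let $Q(q)$ be the number of words with probability at least $q$. Knowing $Q$ is the same as knowing the ordered list of word probabilities. Primes refer to a second chain.

Write $\rho$ for the spectral radius and $P(s)=(p_{ij}^s)$, where $0^s=0$. We recall \cite[Theorem 1.2]{BL}. If some vertex of the graph of $P$ lies on two different simple cycles, then $\rho(P(\beta))=1$ for a unique $\beta\in(0,1)$. Call a strongly connected component $H$ {\it critical} if its submatrix satisfies $\rho(P_H(\beta))=1$. Then $Q(q)=\Theta(q^{-\beta})$ if and only if no path meets two critical components. In this case we speak of a {\it Zipf chain}. We say that two lists {\it agree to order} $\alpha$ if
$$Q'(q)-Q(q)=O\bigl(q^{-\beta}(\ln 1/q)^{-\alpha}\bigr),\qquad q\to0 .$$
The {\it time reversal} of a chain gives each word the probability of its mirror image.

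\begin{mytheorem}\label{typical}
Let $n\ge2$ and $\alpha_n=n(n-1)/2$. Lebesgue almost every chain with $n$ nonrecurrent states has the following properties.
\begin{itemize}
\item[{\rm\bf 1.}] If a chain with at most $n$ nonrecurrent states satisfies
$$Q'(q)-Q(q)=o\bigl(q^{-\beta}(\ln 1/q)^{-\alpha_n}\bigr),$$
then, after renumbering its states, it coincides with the given chain or with its time reversal.
\item[{\rm\bf 2.}] There is $c>0$ such that $Q(q)=c\,q^{-\beta}\bigl(1+O((\ln1/q)^{-\alpha})\bigr)$ for every $\alpha<\alpha_n$. Moreover, a continuum of chains with $n$ nonrecurrent states have lists that agree with the given one to every order $\alpha<\alpha_n$.
\end{itemize}
\end{mytheorem}

For exceptional chains, or for chains of different sizes, uniqueness fails. To describe the ambiguity we need some definitions.

A {\it block} is an indecomposable substochastic matrix with $\rho<1$ whose graph is not a single cycle. Critical components are blocks. A {\it cover} of a block $P$ is a block with a map of its vertices onto those of $P$. This map must send the arcs leaving any vertex bijectively to the arcs leaving its image, and must preserve their probabilities.

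Fix a vertex $o$ of a block. A {\it text} is a path from $o$ to $o$, possibly empty. Its probability is the product of the probabilities of its arcs. A {\it dictionary} is a set $\mathcal D$ of nonempty texts, called {\it entries}, such that
\begin{itemize}
\item no entry is a prefix of another one;
\item for some nonempty text $S$, every text ending with $S$ is a concatenation of entries.
\end{itemize}
Thus $S$ plays the role of the space: from any occurrence of $S$ onward, a trajectory splits into entries in a unique way. Two blocks are {\it translatable} if some covers of them have dictionaries with identical ordered lists of probabilities. Replacing each entry by the entry of the same rank then translates one cover into the other, reversibly and without changing probabilities.

\begin{mytheorem}\label{general}
For every $n$ there is a number $\alpha(n)>0$ such that the first of the following assertions holds. The second one holds for blocks of any size.
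\begin{itemize}
\item[{\rm\bf 1.}] Let two Zipf chains have at most $n$ nonrecurrent states each, and let their lists agree to order $\alpha(n)$. Then every critical component of either chain is translatable into a critical component of the other.
\item[{\rm\bf 2.}] Let blocks $P$ and $P'$ be translatable. Then there are two Zipf chains with $Q\equiv Q'$ whose only critical components are diagonally similar to $P$ and to $P'$, respectively.
\end{itemize}
\end{mytheorem}

{\bf Remark 1.} Diagonal similarity does not change the probabilities of texts. So translatability is exactly what the list determines about a critical component. Proposition~\ref{criterion} gives a spectral criterion for it.

\medskip
{\bf Remark 2.} Our proof gives no explicit value of $\alpha(n)$. Both theorems concern exact probabilities, and not frequencies in a finite sample.

\medskip
We often use the following {\it normalization}. Let the arcs of a finite graph with a source and a sink have positive weights $w_{ij}$. Suppose that every vertex lies on a path from the source to the sink, and that the total weight $h_i$ of the paths from $i$ to the sink is finite. Then the numbers $w_{ij}h_j/h_i$ are transition probabilities, and the probabilities of words are proportional to their weights. Parallel arcs can be removed beforehand by subdividing them.

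\medskip
{\bf Examples.} A monkey is a graph with one vertex and one loop for each letter. The monkeys with letter probabilities $(x,x)$ and $(x,x^3,x^3,x^3,x^3)$, where $x<1/2$, are translatable. For the first one take the dictionary $\{0,100,101,110,111\}$ with $S=00$, and for the second one take its letters.

The exact power law cannot be omitted in Theorem~\ref{general}.1. Take multiplicatively independent $x,y,z$ with $\sqrt x=\sqrt y+\sqrt z=1/2$. Consider the monkeys $(x,y,z)$, $(x,x)$ and $(y,y,z,z)$. Let $f_1,f_2,f_3$ be the sums of the $s$th powers of their letter probabilities. Since $f_2+f_3=2f_1$,
$$\frac{2}{(1-f_2)(1-f_3)}=\frac1{1-f_1}\Bigl(\frac1{1-f_2}+\frac1{1-f_3}\Bigr).$$
Read products as sequential connections and sums as parallel ones, and normalize. We get two chains with identical lists, and the first monkey is a critical component of only one of them. It is not translatable into the other two monkeys, because the cycle probabilities of translatable blocks generate groups of the same rank (Section~\ref{completion}).

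\section{The case of a typical chain. Proof of Theorem~\ref{typical}.}

Almost every chain is {\it positive}, that is, all $a_i,p_{ij},b_i$ are positive. Let $K$ be the directed graph on $\{0,\dots,n\}$ with all arcs except the loop at $0$. The arcs $(0,i)$ and $(i,0)$ carry $a_i$ and $b_i$. A word is a closed path that leaves $0$ once. Its {\it type} is the vector of the numbers of its passes through the arcs.

Types lie in the space $\mathcal H$ of circulations on $K$, which has dimension $n^2+n$. A cycle avoiding $0$ can be inserted in a suitable word any number of times. Hence the types generate the group of integer circulations, and the closed cone spanned by them consists of all nonnegative circulations. Let $m(v)$ be the number of words of type $v$; it is zero if $v$ is not a type. Let $\kappa(v)$ be the flow through $0$, so that $\kappa=1$ on types.

A positive chain defines a linear functional $\omega$ on $\mathcal H$ such that words of type $v$ have probability $e^{\omega(v)}$. The sum
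$$\Psi(\omega)=\sum_v m(v)e^{\omega(v)}$$
converges on an open convex set and is analytic there. Also $\Psi(\omega+t\kappa)=e^t\Psi(\omega)$. The probabilities of words determine the chain. Normalization therefore shows that passing to $\omega$ is a diffeomorphism from the set of positive chains onto the hypersurface $\Psi=1$. Denote by $\mathcal H_\QQ$ the space of rational circulations.

\begin{mylemma}\label{whitney}
Let $g$ be a linear automorphism of $\mathcal H_\QQ$ with $m(gv)=m(v)$ for all $v$. Then $g$ is induced by a permutation of $1,\dots,n$, possibly followed by the reversal of all arcs.
\end{mylemma}

{\bf Proof:} The map $g$ preserves the lattice of integer circulations and the cone of nonnegative ones. The graph $K$ remains strongly connected when any one arc is deleted. So the facets of the cone are the sets $v_e=0$, and different arcs $e$ give different facets. Each coordinate $v_e$ maps the lattice onto $\ZZ$. Therefore $g$ permutes the coordinates, that is, the arcs.

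One-letter words are the types with two arcs. Hence there is a permutation $\tau$ such that $(0,i)$ and $(i,0)$ go to $(0,\tau i)$ and $(\tau i,0)$, in this or in the opposite order. The image of the type of a word $(i,j)$ has one arc leaving $0$ and one arc entering it. So the order is the same for all $i$. The third arc of this image, which is the image of the arc $(i,j)$, is then determined. This includes the case $i=j$. The lemma is proved.

\medskip
{\bf Proof of Theorem~\ref{typical}.1:} We exclude two null sets of chains.

First, we require $\omega$ to be injective on $\mathcal H_\QQ$. For $v\ne0$ the analytic function $\omega(v)$ of the chain is not identically zero, since any one probability can tend to zero while the others stay away from zero. So this requirement holds almost everywhere.

Second, let $g$ be an automorphism of $\mathcal H_\QQ$ with $\kappa\circ g=\kappa$ that is not of the form described in Lemma~\ref{whitney}. We require $\Psi(\omega\circ g)\ne1$. Suppose that this fails for a set of chains of positive measure. Adding multiples of $\kappa$, we get $\Psi(\omega\circ g)=\Psi(\omega)$ on a set of functionals of positive measure. By analyticity the equality holds on the whole convex set where both series converge. Comparing coefficients gives $m(gv)=m(v)$, contrary to Lemma~\ref{whitney}. There are countably many $g$, so the second requirement also holds almost everywhere.

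Let $\Pi$ be the stochastic matrix diagonally similar to $P(\beta)$, and let $\nu$ be its stationary distribution on arcs. Decompose $N\nu$ into cycles and round the coefficients. This gives integer circulations $u_N=N\nu+O(1)$ that avoid $0$. Fix types $v_1,\dots,v_r$ that affinely span the hyperplane $\kappa=1$. Then for each $N$ the vectors $v_j+u_N$ span $\mathcal H$.

Let $v$ be one of these vectors, and put $q=e^{\omega(v)}$. Thus $\ln(1/q)=\Theta(N)$. Let $F_{kl}$, $1\le k,l\le n$, be the coordinates of $v$, and $F_k=\sum_lF_{kl}$. By Whittle's formula \cite[Theorem 2.1]{billingsley}, $m(v)$ is the product of
$$\prod_k\frac{F_k!}{\prod_lF_{kl}!}$$
and a cofactor of the matrix $I-(F_{kl}/F_k)$. This matrix tends to $I-\Pi$, whose cofactors are all positive. Since $F_{kl}=F_k\Pi_{kl}+O(1)$, Stirling's formula gives
$$m(v)=\Theta\Bigl(N^{-n(n-1)/2}\prod_{k,l}\Pi_{kl}^{-F_{kl}}\Bigr)=\Theta\bigl(q^{-\beta}(\ln1/q)^{-\alpha_n}\bigr).$$
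The function $Q$ has a jump of this size at $q$. By the hypothesis, $Q'$ also has a jump at $q$ when $N$ is large. So, for a fixed large $N$, all the numbers $e^{\omega(v_j+u_N)}$ are probabilities of words of the second chain.

Regard the graph of the second chain as a subgraph of $K$. Its functional $\omega'$ is defined on the space $\mathcal H'$ of circulations supported on this subgraph. We have shown that $\omega(\mathcal H_\QQ)\subset\omega'(\mathcal H'_\QQ)$. The left-hand side has dimension $n^2+n$ over $\QQ$. Hence $\mathcal H'=\mathcal H$, the second chain is positive, and $\omega'=\omega\circ g$ for an automorphism $g$ of $\mathcal H_\QQ$.

The map $g^{-1}$ sends the spanning vectors $v_j+u_N$ to types, so $\kappa\circ g=\kappa$. Since $\Psi(\omega')=1$, the second requirement shows that $g$ is a renumbering, possibly with a reversal. This is what was to be proved.

\medskip
{\bf Proof of Theorem~\ref{typical}.2:} The integer circulations on $\{1,\dots,n\}$ form a lattice of rank $2\alpha_n+1$. Let $\lambda$ be the vector of values of $\omega$ on a basis of this lattice. Put $\delta(t)={\rm dist}(t\lambda,2\pi\ZZ^{2\alpha_n+1})$. Apply the Borel--Cantelli lemma to simultaneous approximations of the $2\alpha_n$ ratios $\lambda_j/\lambda_1$. For almost every chain we get $\delta(t)>0$ for $t\ne0$, and
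$$\delta(t)\ge{\rm const}\,|t|^{-\tau},\qquad |t|\ge1,$$
for every $\tau>1/(2\alpha_n)$.

Let us show that $\|(I-P(\beta+it))^{-1}\|=O(\delta(t)^{-2})$. Put $\varphi_{kl}=t\ln p_{kl}$. Suppose that $\max|u_k|=1$ and
$$\Bigl|u_k-\sum_l\Pi_{kl}e^{i\varphi_{kl}}u_l\Bigr|\le\eta\quad\text{for all }k.$$
Taking $k$ with $|u_k|=1$, we find that $|u_l|\ge1-O(\eta)$ for all $l$. Then for every $k$
$$\sum_l\Pi_{kl}|u_k-e^{i\varphi_{kl}}u_l|^2\le1-|u_k|^2+2\eta=O(\eta).$$
So the sum of the $\varphi_{kl}$ along any fixed cycle is $O(\sqrt\eta)$ modulo $2\pi$. Hence $\delta(t)=O(\sqrt\eta)$, which gives the bound.

The sum of the $s$th powers of all word probabilities is
$$\Phi(s)=a(s)^T(I-P(s))^{-1}b(s).$$
The matrix $P(s)$ is Lipschitz in ${\rm Re}\,s$, uniformly in $t={\rm Im}\,s$. So for small $c_1>0$ the only singularity of $\Phi$ in the region ${\rm Re}\,s\ge\beta-c_1(2+|t|)^{-2\tau}$ is a simple pole at $\beta$. Away from this pole, $\Phi=O((2+|t|)^{2\tau})$ there. (Further to the right of the line ${\rm Re}\,s=\beta$, use $|\Phi(s)|\le\Phi({\rm Re}\,s)$.)

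Choose $\tau$ and $\alpha'$ with $0<\alpha<\alpha'<1/(2\tau)<\alpha_n$. Let $Q_h(L)$ be the mean of $Q(e^{-L-h(u_1+\dots+u_r)})$ over $u\in[0,1]^r$. Then $Q_h(L-rh)\le Q(e^{-L})\le Q_h(L)$, and
$$Q_h(L)=\frac1{2\pi i}\int_{{\rm Re}\,s=1}\Phi(s)e^{sL}\Bigl(\frac{e^{hs}-1}{hs}\Bigr)^r\frac{ds}s .$$
Take $h=L^{-\alpha}$ and move the contour to the boundary of the region. The residue is $ce^{\beta L}(1+O(h))$, where $\beta c$ is the residue of $\Phi$. The part $|t|\le L^{\alpha'}$ contributes at most $e^{\beta L}L^{O(1)}\exp(-{\rm const}\,L^{1-2\tau\alpha'})$. The rest contributes $O(e^{\beta L}L^{2\tau\alpha'-r(\alpha'-\alpha)})$. For large fixed $r$ both terms are $O(he^{\beta L})$. The asymptotics is proved.

The pair $(\beta,c)$ is an analytic function on the manifold of positive chains, whose dimension is $n^2+n-1\ge5$. On an open set of full measure this map has constant rank. By Fubini's theorem, almost every chain lies on a level manifold of dimension at least $3$ on which almost all chains have the above asymptotics. This gives the required continuum.

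\section{Spectral properties of critical components.}

We pass to Theorem~\ref{general}. Take a finitely generated multiplicative group of positive numbers that contains all the probabilities under consideration. Let $\gamma_1,\dots,\gamma_D$ be its basis, and now put $\omega=(\ln\gamma_j)\in\RR^D$. The probability of an arc or a path $e$ equals $e^{\langle\omega,[e]\rangle}$ for a unique vector $[e]\in\ZZ^D$. We call this vector the {\it class} of $e$.

For a block $P$, let $P[\xi]$ be the matrix whose nonzero entries are $e^{\langle\xi,[e]\rangle}$. Thus $P[s\omega]=P(s)$. All cycles have probability less than one. So for $\xi\in\RR^D$ the function $\ln\rho(P[s\omega+\xi])$ has a negative derivative in $s$ and takes all real values. Define $\sigma_P(\xi)$ as the value of $s$ at which it vanishes. The function $\sigma_P$ is real analytic. It is the Zipf exponent of the block after the generators $\gamma_j$ have been perturbed independently, and $\sigma_P(0)=\beta$.

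\begin{myprop}\label{criterion}
Blocks $P$ and $P'$ are translatable if and only if $\sigma_P\equiv\sigma_{P'}$.
\end{myprop}

{\bf Proof of the necessity:} Passing to a cover does not change $\sigma_P$, because positive eigenvectors lift. If $\rho(P[\zeta])=1$, then $P[\zeta]$ is diagonally similar to a stochastic matrix. A trajectory of this matrix starting at $o$ almost surely contains $S$, and so it begins with exactly one entry of the dictionary. Thus $\sigma_P(\xi)$ is the unique solution of
$$\sum_{t\in\mathcal D}e^{\langle s\omega+\xi,[t]\rangle}=1.$$
This equation depends only on the list of probabilities of $\mathcal D$. The sufficiency is proved in Sections~\ref{estimates}--\ref{completion}.

\begin{mylemma}\label{noether}
There is $k_0=k_0(n)\ge1$ with the following property. If blocks $P,P'$ of size at most $n$ have the same exponent $\beta$, and $\eta\in\RR^D$, then $\sigma_P(t\eta)-\sigma_{P'}(t\eta)$ either vanishes identically or has a zero of order at most $k_0$ at $t=0$.
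\end{mylemma}

{\bf Proof:} Pad the matrices with zeros to size $n$. The function $u(t)=\sigma_P(t\eta)-\beta$ solves the equation
$$\det\bigl(I-(x_{ij}e^{uy_{ij}+tz_{ij}})\bigr)=0,$$
where $x_{ij}=p_{ij}^\beta$, and $y_{ij}=\ln p_{ij}$, $z_{ij}=\langle\eta,[(i,j)]\rangle$ on arcs. The derivative $J$ of the determinant in $u$ at the origin is a polynomial in $x,y$. Its value is nonzero because the Perron root is simple and strictly decreases in $u$. So the Taylor coefficients of $u$ are universal polynomials in $x,y,z,1/J$. The same holds for $P'$. By Hilbert's basis theorem, the differences of the corresponding coefficients generate an ideal that is already generated by the first $k_0$ of them. The lemma follows.

\begin{mylemma}\label{hear}
Put $\alpha(n)=2nk_0+2n^2+4n+1$. Under the hypotheses of Theorem~\ref{general}.1, the critical components of the two chains give the same set of functions $\sigma$.
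\end{mylemma}

{\bf Proof:} Both chains have the same $\beta$, and we can take $D\le2n^2+4n$. Let $m(v)$ and $m'(v)$ now denote the numbers of words of class $v$. They are the jumps of $Q$ and $Q'$ at $q=e^{\langle\omega,v\rangle}$. The probability of a word decreases exponentially with its length, so $|v|=O(1+\ln 1/q)$. Therefore
$$|m(v)-m'(v)|\,e^{\beta\langle\omega,v\rangle}=O\bigl((1+|v|)^{-\alpha(n)}\bigr).$$

Let $\sigma_1,\dots,\sigma_r$, where $r\le2n$, be the different functions given by the critical components of both chains. Choose $\eta$ so that they remain different on the line $\RR\eta$. By the last estimate, the function
$$X(s,t)=\sum_v(m(v)-m'(v))\,e^{\langle s\omega+it\eta,v\rangle}$$
has $k=2nk_0$ continuous derivatives on the closed half-plane $s\ge\beta$, $t\in\RR$.

Each word meets at most one critical component. The words meeting none contribute a function holomorphic near $(\beta,0)$. The words meeting $H$ contribute $u^T(I-P_H[s\omega+it\eta])^{-1}w$. Here the vectors $u,w$ are holomorphic near $(\beta,0)$, and at this point they are nonnegative and nonzero. The adjugate of $I-P_H(\beta)$ is positive. So this contribution is a holomorphic function, positive at $(\beta,0)$, divided by $s-\sigma_{P_H}(it\eta)$.

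Suppose that $\sigma_1$ comes from only one of the chains. Then for $s>\beta$, near $(\beta,0)$,
$$X=R_0+\sum_{j=1}^r\frac{R_j}{s-\sigma_j(it\eta)},\qquad R_1(\beta,0)\ne0,$$
with holomorphic $R_j$. Multiply by the product of the denominators and equate the Taylor polynomials of degree $k$ at $(\beta,0)$. In this formal identity substitute $s=\sigma_1(it\eta)$. We get
$$R_1\cdot\prod_{j\ne1}\bigl(\sigma_1(it\eta)-\sigma_j(it\eta)\bigr)=O(t^{k+1}).$$
By Lemma~\ref{noether}, the left-hand side has a zero of order at most $(2n-1)k_0$. This contradiction proves the lemma.

\section{Estimates in the case of a common Perron root.}\label{estimates}

In this section and the next one, $G$ and $G'$ are finite strongly connected graphs with marked vertices $o$. Parallel arcs are allowed, and neither graph is a single cycle. Each arc has a class $(1,k(e))\in\ZZ\times\ZZ^d$. Classes add along paths, so the first coordinate $\ell(v)$ of a class is the length. Let $A(x)$ have the entries $\sum_{e:i\to j}x^{k(e)}$, and define $A'(x)$ likewise. We assume that
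\begin{equation}\label{assume}
\begin{array}{c}
\text{in each graph the classes of closed paths generate $\ZZ^{1+d}$,}\\
\rho(A(y))=\rho(A'(y))=:\lambda(y)\quad\text{for all }y\in\RR_{>0}^d .
\end{array}
\end{equation}

\begin{myprop}\label{core}
Under conditions~(\ref{assume}), the graphs $G$ and $G'$ have dictionaries that contain the same number of entries of each class.
\end{myprop}

Put $\chi(l,k)=\lambda(y)^{-l}y^k$. Conjugating $A(y)/\lambda(y)$ by its Perron vector, we obtain probabilities on the arcs of $G$. A closed path of class $v$ then has probability $\chi(v)$. The same is true in $G'$. Let $\eps=\eps(y)\le1/2$ be the least probability of an arc in the two graphs. All constants below are independent of $y$.

Every class $v$ is an integer combination of classes of cycles. Hence, for some $C=C(v)$,
\begin{equation}\label{poly}
\eps^C\le\chi(v)\le\eps^{-C}.
\end{equation}
There are also texts $\lc$ in $G$ and $\lc'$ in $G'$ such that for all $y$
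\begin{equation}\label{deep}
\chi(\lc)\le\eps,\qquad\chi(\lc')\le\eps .
\end{equation}
Indeed, let $\lc_0,\lc_0'$ pass through all arcs of their graphs, and let $\eps_G,\eps_{G'}$ be the minima in the separate graphs. The class of $\lc_0'$ is an integer combination of cycles of $G$. So $\eps_{G'}\ge\chi(\lc_0')\ge\eps_G^C\ge\chi(\lc_0)^C$, and a power of $\lc_0$ serves as $\lc$. The choice of $\lc'$ is symmetric.

We use formal series in the monomials $X^{(l,k)}=z^lx^k$, $l\ge0$, with finitely many terms of each length. The coefficient of $X^v$ in a series $Y$ is $Y(v)$. Inequalities between series are coefficientwise. Let $F$ and $F'$ count the texts of $G$ and $G'$ by classes.

\begin{mylemma}\label{excess}
There are series $Z,Z'\ge0$, with real coefficients and with the part of length zero equal to $1$, such that $FZ'=F'Z$. For every sufficiently large $C$, the series $Y=2(Z+Z')$ satisfies
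$$Y(v)\chi(v)\le\eps^{-C}\exp(-\eps^C\ell(v))\quad\text{for all $v$ and $y$.}$$
\end{mylemma}

{\bf Proof:} We have $F=\det(I-zA_o)/\det(I-zA)$, where $A_o$ is $A$ without the row and column $o$. The analytic function $\lambda$ is a root of the characteristic polynomials of both $A$ and $A'$. Its minimal polynomial over $\QQ(x)$ divides both, and by Gauss's lemma all the factors have coefficients in $\ZZ[x^{\pm1}]$. Taking the common factor only once, we write
\begin{equation}\label{RJ}
F=R/J,\qquad F'=R'/J,\qquad R,R',J\in1+z\,\ZZ[x^{\pm1}][z].
\end{equation}
Here $RR'=\prod(1-z\mu_j)$. The $\mu_j$ are the eigenvalues of $A_o$ and $A'_o$, and those eigenvalues of $A$ and $A'$ that remain after removing the common factor.

We claim that $|\mu_j|<\lambda(y)$ on the torus $x=ye^{i\theta}$. For $A_o$ and $A_o'$ this follows from irreducibility. For $A$ and $A'$ at $x=y$ it follows from primitivity, since the simple root $\lambda$ has been removed. Now let $A(x)$ have an eigenvalue $\lambda(y)e^{i\varphi}$. By Wielandt's lemma \cite[Chapter XIII, \S2]{gantmacher}, $A(x)$ is diagonally similar to $e^{i\varphi}A(y)$. So $\langle\theta,k\rangle\equiv l\varphi\pmod{2\pi}$ for all classes $(l,k)$ of closed paths. By~(\ref{assume}), $x=y$. The same applies to $A'$, and the claim is proved.

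Let $\mu(y)$ be the maximum of the $|\mu_j|$ on the torus (zero if there are none). The function $\lambda/(\lambda-\mu)$ is continuous and semialgebraic on the closed set $\{(y,y^{-1})\}\subset\RR^{2d}$. Such a function grows at most polynomially \cite[Proposition 2.6.2]{BCR}. By~(\ref{poly}) we get $\mu/\lambda\le\exp(-\eps^{C_1})$ for some $C_1$.

Put $\Lambda=\ln(F/F')$ and $d_l=\sum_k|\Lambda(l,k)|\chi(l,k)$. The coefficient of $z^l$ in $l\Lambda$ is a signed sum of the $\mu_j^l$, and it contains $O(l^d)$ monomials. Cauchy's inequality gives $d_l\le C_2l^d\exp(-\eps^{C_1}l)$.

The coefficient of $z^l$ in $l\ln F$ is ${\rm tr}\,A^l-{\rm tr}\,A_o^l$. It has nonnegative coefficients, and its value at $y$ is $O(\lambda^l)$. The same holds for $F'$, so also $d_l\le C_2/l$.

Let $\eta=\eps^{C_3}$ with $C_3$ large. Using the second bound for $l\le1/\eta$ and the first one for $l>1/\eta$, we obtain
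$$\sum_l d_le^{\eta l}\le eC_2(1+\ln1/\eta)+C_4\,\eps^{-C_1(d+2)}\sum_{l>1/\eta}l^{-2}\le C_5\ln(1/\eps).$$
Write $\Lambda=\Lambda^+-\Lambda^-$, separating positive and negative coefficients. Put $Z=\exp\Lambda^+$ and $Z'=\exp\Lambda^-$. Then $\sum_vZ(v)\chi(v)e^{\eta\ell(v)}\le\eps^{-C_5}$, and likewise for $Z'$. The lemma follows.

\medskip
The next lemma is a form of the method of types.

\begin{mylemma}\label{types}
Let a strongly connected graph with the matrix $A_1(x)$ satisfy the first condition in~(\ref{assume}). Let $N$ count its closed paths at a fixed vertex. There are $v_0\in\ZZ^{1+d}$ and $K\ge1$ such that for all $v=(l,k)$ with $l\ge1$
$$N(v+v_0)\ge(l+2)^{-K}\inf_y\rho(A_1(y))^ly^{-k}.$$
\end{mylemma}

{\bf Proof:} Put $r(\xi)=\ln\rho(A_1(e^\xi))$. We may assume that $lr(\xi)-\langle\xi,k\rangle$ has a finite infimum $I$. For a nonnegative circulation $\phi$, with the flow $\phi_i$ through the vertex $i$, put
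$${\rm Ent}(\phi)=\sum_i\phi_i\ln\phi_i-\sum_e\phi_e\ln\phi_e.$$

Let $\xi$ minimize $lr(\xi)-\langle\xi,k\rangle+\delta|\xi|^2$. Then $l\nabla r(\xi)=k-2\delta\xi$. Also $\delta\xi\to0$ as $\delta\to0$, because $\delta|\xi|^2$ is bounded. Take the stationary distribution on arcs of the stochastic normalization of $A_1(e^\xi)$, and multiply it by $l$. This circulation has the class $(l,l\nabla r)$ and the entropy $lr-\langle\xi,l\nabla r\rangle\ge I$. In the limit we get a real circulation $\phi\ge0$ of class $v$ with ${\rm Ent}(\phi)\ge I$.

Decompose $\phi$ into simple cycles and round the coefficients down. The class changes by an element of a fixed finite subset of $\ZZ^{1+d}$. Correct this change by one of finitely many signed integer circulations. Then add a fixed, sufficiently large, positive integer circulation, and call its class $v_0$. The result $\psi$ is a positive integer circulation of class $v+v_0$, and $\psi-\phi=O(1)$.

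By the BEST theorem \cite[Theorem 5.6.2]{stanley}, at least $\prod_i(\psi_i-1)!/\prod_e\psi_e!$ closed paths at the given vertex have the arc counts $\psi$. By Stirling's formula, the logarithm of this number is ${\rm Ent}(\phi)+O(\ln(l+2))$. The lemma is proved.

\section{Construction of dictionaries.}

Call a first-return path at $o$ a {\it letter}. Texts are arbitrary strings of letters. So $F=1/(1-f)$, where $f$ counts the letters. A text is {\it unbordered} if no proper nonempty prefix of it is also its suffix.

Choose two different letters $\la,\lb$. Appending $\lb$ to $\lc$, we may assume that $\lc$ contains a letter other than $\la$. Let $r$ be the number of letters in $\lc$. Then $\la^r$ does not occur in powers of $\lc$. Make the same choices in $G'$.

Fix $C$ as in Lemma~\ref{excess}, so large that $2^{-C}\max(\ell(\lc),\ell(\lc'))\le\ln2$. Put $\ld=\la^r\lb\la^r\lb$ and $M=C+\ell(\ld)+2$. Define
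$$V=\la^{r+1}\lb\lc^M\lb,\qquad U=VV\lb,\qquad W=\la^r\lb\lc^j\lb ,$$
where $j$ will be chosen later. Looking at the longest runs of $\la$, we see that these three texts are unbordered and that $WW$ does not contain $U$.

Let $T$ count the texts not containing $U$. Let $\mathcal N$ be the set of texts that do not contain $V$ and have no nonempty suffix which is a prefix of $V$. Let $N$ count the texts in $\mathcal N$.

\begin{mylemma}\label{marker}
{\rm\bf A.} $X^{[V\lb]}NT\le T$.

{\rm\bf B.} Let $v_1\in\ZZ^{1+d}$, and let $g$ be $[\lc]$ or $[\lc']$. Then $X^{v_1+jg}Y\le N$ for all large $j$.
\end{mylemma}

{\bf Proof of Lemma~\ref{marker}.A:} Consider a text $t_1V\lb t_2$, where $t_1\in\mathcal N$ and $t_2$ does not contain $U$. The displayed $V$ is the only occurrence of $V$ that begins before $t_2$. So the factorization is unique. This occurrence is followed by $\lb$, whereas the first $V$ in $U$ is followed by $\la$. So the text does not contain $U$.

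\medskip
{\bf Proof of Lemma~\ref{marker}.B:} The texts in $\mathcal N$ are the closed paths at one vertex of a finite graph. A vertex of this graph records a vertex of $G$ and the longest suffix of the path read so far that is a prefix of $V$. We omit the arcs that complete $V$, and keep the strongly connected component of $(o,\emptyset)$. Let $A_1$ be the matrix of this graph. The set $\mathcal N$ contains $\la\lb$ and all letters other than $\la$. So its classes generate $\ZZ^{1+d}$, and Lemma~\ref{types} applies.

Put $\eta=\eps^C$ and $\varkappa=\rho(A_1(y))/\lambda(y)$. We show that $\varkappa\ge e^{-\eta/2}$. If $t$ does not contain $V$, then $t\ld\in\mathcal N$. Indeed, $V$ does not end with $\la^r\lb$ and does not contain $\lb\la^r\lb$. The texts $tV$, for such $t$, are exactly those that end at their first occurrence of $V$. Their probabilities sum to one. Hence, by~(\ref{deep}),
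$$\sum_{t\in\mathcal N}\chi(t)\ge\chi(\ld)/\chi(V)\ge\eps^{\ell(\ld)-M}\ge4/\eta .$$
The terms of length $l$ in this sum give at most $\varkappa^l$. Therefore $\varkappa\ge1-\eta/4\ge e^{-\eta/2}$.

Put $u=v_1+jg-v_0$ and $L=\ell(u)=j\ell(g)+O(1)$. Let $\ell(v)=l\ge0$. Lemmas~\ref{types} and~\ref{excess} give
\begin{align*}
N(v+v_1+jg)&\ge(l+L+2)^{-K}\inf_y\frac{e^{-\eta(l+L)/2}}{\chi(v)\chi(u)}\\
&\ge Y(v)\,\inf_y\ \frac{\eta\,e^{\eta l/2}}{(l+1)^K}\cdot\frac{e^{-\eta L/2}}{(L+2)^K\chi(u)} .
\end{align*}
The first fraction in the last line is at least $\eta(\eta/2K)^K$. By~(\ref{poly}) and~(\ref{deep}), $1/\chi(u)\ge\eps^{C_6-j}$. By the choice of $C$, $e^{-\eta L/2}\ge{\rm const}\,2^{-j/2}\ge{\rm const}\,\eps^{j/2}$. So the infimum is at least
$${\rm const}\,j^{-K}\inf_y\eps^{C_7-j/2},$$
with constants independent of $j$ and $v$. Since $\eps\le1/2$, this exceeds one for large $j$. The lemma is proved.

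\medskip
Define $U',W',T'$ in $G'$ in the same way, with the same $j$. Put $w=[W]$ and $w'=[W']$. For large $j$, part B shows that both $X^wY$ and $X^{w'}Y$ are at most $X^{[U]+[V\lb]}N$. Together with part A and the symmetric argument in $G'$, this gives
\begin{equation}\label{room}
(X^w+X^{w'}Z')\,T\le X^{[U]}T,\qquad (X^{w'}+X^wZ)\,T'\le X^{[U']}T'.
\end{equation}
Fix such a $j$. Define series $h,B,B'$ with integer coefficients by
\begin{equation}\label{hB}
1-h=\frac1{1+X^wF+X^{w'}F'},\qquad B=(1-h)F,\qquad B'=(1-h)F'.
\end{equation}
Then $h=X^wB+X^{w'}B'$ and $BZ'=B'Z$. The series $h$ will count the entries of both dictionaries. The series $B$ and $B'$ will count the texts that are proper prefixes of entries. We prove their positivity by an induction of Golod--Shafarevich type.

\begin{mylemma}\label{positive}
$B\ge T$ and $B'\ge T'$.
\end{mylemma}

{\bf Proof:} Since $U$ is unbordered, $1+Tf=T+X^{[U]}T$. Multiply this by $B$ and use $(1-f)B=1-h$. We get
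\begin{equation}\label{GS}
B=T+X^{[U]}TB-hT .
\end{equation}
The assertion holds in length zero. Suppose that it holds in lengths less than $l$. In these lengths $B'\le B'Z=BZ'$. Hence $h\le(X^w+X^{w'}Z')B$ in lengths up to $l$. By~(\ref{GS}), in length $l$ we have
$$B\ge T+\bigl(X^{[U]}T-(X^w+X^{w'}Z')T\bigr)B .$$
The bracket is nonnegative by~(\ref{room}), and it has no terms of length zero. So the last product involves only coefficients of $B$ already known to be nonnegative. Thus $B\ge T$ in length $l$. The argument for $B'$ is symmetric.

\medskip
{\bf Proof of Proposition~\ref{core}:} By induction on length, we construct a prefix-closed set of texts $\mathcal B$ counted by $B$ and a set $\mathcal D$ counted by $h$. The empty text belongs to $\mathcal B$. A {\it candidate} is a text of $\mathcal B$ followed by one letter. Since $Bf=B+h-1$, there are $B(v)+h(v)$ candidates of each class $v$ of positive length.

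A candidate ending with $W$ has the form $tW$ with $t\in\mathcal B$. So there are at most $B(v-w)\le h(v)$ such candidates. A candidate that occurs in $WW$ and does not contain $W$ also does not contain $U$. So there are at most $T(v)\le B(v)$ such candidates. These two groups are disjoint. We may therefore put $h(v)$ candidates in $\mathcal D$, including the first group, and the remaining $B(v)$ in $\mathcal B$, including the second group.

By construction, no entry is a prefix of another one. Every text is a concatenation of entries followed by an element of $\mathcal B$. No element of $\mathcal B$ contains $W$. Every text that occurs in $WW$ and does not contain $W$ belongs to $\mathcal B$.

Now take any text $t$. The text $tW$ is a concatenation of entries followed by some $t_1\in\mathcal B$, and $t_1$ must be a proper suffix of $W$. Since $W$ is unbordered, the proper prefixes of $t_1W$ do not contain $W$. They occur in $WW$, so they lie in $\mathcal B$. Hence $t_1W\in\mathcal D$, and $tWW$ is a concatenation of entries. Thus $\mathcal D$ is a dictionary with $S=WW$.

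The same construction in $G'$ gives a dictionary counted by the same series $h$. The proposition is proved.

\section{Completion of the proof of Theorem~\ref{general}.}\label{completion}

{\bf Proof of the sufficiency in Proposition~\ref{criterion}:} Let $\sigma_P\equiv\sigma_{P'}$. Let $\Gamma,\Gamma'\subset\ZZ^D$ be the groups generated by the classes of cycles in the two blocks.

A vector $\eta$ is orthogonal to $\Gamma$ if and only if $\sigma_P$ is constant on $\RR\eta$. In one direction this is diagonal similarity. In the other direction, $\rho(P[\beta\omega+t\eta])=1$ for all $t$. Then every cycle has weight at most one for all $t$, so its class is orthogonal to $\eta$. Consequently $\Gamma$ and $\Gamma'$ span the same subspace, and $\Gamma_0=\Gamma\cap\Gamma'$ has finite index in both.

Consider the pairs $(i,g)$ with $g\in\ZZ^D/\Gamma_0$. Let an arc $e$ from $i$ to $j$ lead from $(i,g)$ to $(j,g+[e])$. The pairs reachable from $(o,0)$ form a finite strongly connected cover of $P$. Its texts are the texts of $P$ with classes in $\Gamma_0$. These classes generate $\Gamma_0$. Indeed, let $[t_1]-[t_2]\in\Gamma_0$ and let $m$ be the index. Then $t_1t_2^{m-1}$ and $t_2^m$ are texts of the cover, and their classes have the same difference. Construct the cover of $P'$ in the same way.

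It remains to bring the two covers to the form of Section~\ref{estimates}. The functional $-\omega$ is positive on the finitely many simple cycles. So there is a rational functional $\ell$ that is positive on them and maps $\Gamma_0$ onto $\ZZ$. Write $\Gamma_0=\ZZ\times\ZZ^d$ with the first coordinate $\ell$.

In each cover, let $\pi_i$ be a path from the marked vertex to $i$ with the least value of $\ell$. Replace the class of each arc $e$ from $i$ to $j$ by $[\pi_i]+[e]-[\pi_j]\in\Gamma_0$. The classes of closed paths do not change. Now $\ell\ge0$ on all arcs, and $\ell\ge1$ on the arcs entering the marked vertex. The arcs with $\ell=0$ form no cycle.

Every text splits uniquely into pieces, each consisting of arcs with $\ell=0$ followed by one arc with $\ell>0$. There are finitely many pieces. Take them as new arcs, and keep the vertices reachable from the marked one. Subdivide each new arc $e$ into $\ell(e)$ arcs of length one, putting its $\ZZ^d$-component on the first of them. The resulting graph has the same letters and texts, with the same classes.

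An indecomposable nonnegative matrix has spectral radius one if and only if the total weight of its letters is one. So the equality $\sigma_P\equiv\sigma_{P'}$ means that $f(z,y)=1$ and $f'(z,y)=1$ have the same positive solutions. These solutions are $z=1/\rho(A(y))$ and $z=1/\rho(A'(y))$. Thus~(\ref{assume}) holds, and Proposition~\ref{core} provides the dictionaries. Equal classes give equal probabilities, so the proof is complete.

\medskip
{\bf Proof of Theorem~\ref{general}.1:} Combine Lemma~\ref{hear} and Proposition~\ref{criterion}.

\medskip
{\bf Proof of Theorem~\ref{general}.2:} By Proposition~\ref{criterion}, $\sigma_P\equiv\sigma_{P'}$. We keep the covers constructed above and their series $F,F',B,B'$.

For a series $E$ put $\|E\|=\sum_v|E(v)|e^{\beta\langle\omega,v\rangle}$. Call $E$ {\it admissible} if $\|E\|<\infty$ and $E$ counts the paths from a source to a sink in a finite graph whose arcs have classes in $\ZZ^D$. Polynomials with nonnegative integer coefficients are admissible. So are sums and products of admissible series, and so is $1/(1-E)$ if $E$ is admissible and $\|E\|<1$.

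We first find an admissible $E$ with $\|E\|<1$ such that $B/(1-E)$ is admissible. On $\Gamma_0$ the weight $e^{\beta\langle\omega,v\rangle}$ equals $\chi(v)$ for some $y$. We have $\|B\|<\infty$, because $B$ counts texts that do not contain $W$. By~(\ref{RJ}) and~(\ref{hB}),
$$BJ_1=R,\qquad J_1=J+X^wR+X^{w'}R'.$$
The polynomial $R$ has no zeros with $|z|\le1/\lambda(y)$ and $|x_i|=y_i$. So neither has $J_1$.

Write $J_1=\prod(1-z\mu_j)$, and put $J_m=\prod(1-z^m\mu_j^m)$. This is a polynomial with integer coefficients, and it is divisible by $J_1$. It has $O(m^d)$ terms, and on the torus the $|\mu_j|/\lambda(y)$ are uniformly less than one. By Cauchy's inequality, $\|1-J_m\|\le1/2$ for large $m$. Fix such an $m$.

Let $B_0$ be the part of $B$ of length at most $l$. Then $R_1=(B-B_0)J_m$ is a polynomial, and $\|R_1\|<1/2$ for large $l$. Expand
$$B-B_0=R_1\sum_{k\ge0}(1-J_m)^k$$
into products of monomials, and separate the products according to their signs. A graph with two layers keeps track of the sign. We get $B-B_0=E_1-E$ with admissible $E_1,E$ and $\|E\|<1$. By Lemma~\ref{positive}, $B_0-1\ge0$. Hence the series
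$$\frac B{1-E}=1+\frac{B_0-1+E_1}{1-E}$$
is admissible. Choose $E'$ for $B'$ in the same way.

Let $F_P$ and $F_{P'}$ count the texts of the blocks themselves. Lift a text to the cover and cut it at its last visit to $(o,0)$. This gives $F_P=FK$. The series $K$ counts paths in the cover that never return to $(o,0)$, so it is admissible. Similarly $F_{P'}=F'K'$. Since $FB'=F'B$, we obtain
$$F_P\cdot\frac{K'B'}{(1-E)(1-E')}=F_{P'}\cdot\frac{KB}{(1-E)(1-E')} .$$
Both fractions are admissible and nonzero.

Take the graph of $P$, started at $o$. Join $o$ by an arc of class zero to the source of a graph representing the first fraction. Delete the vertices that lie on no path from $o$ to the sink. Do the same for $P'$ and the second fraction. Give each arc the weight $e^{\langle\omega,[e]\rangle}$.

By the last identity, the complete paths in the two graphs have identical lists of weights. Their total weight is finite, since $\rho(P)<1$ and $\beta<1$. After normalization we get two absorbing chains with $Q\equiv Q'$. By admissibility, every added component $H$ has $\rho(P_H(\beta))<1$. So the only critical components are the normalized blocks $P$ and $P'$, which are diagonally similar to the original ones. The theorem is proved.

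\end{document}
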